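# SHORT LISTS OF OPTIMAL WEIGHTS FOR THE SPARSE SOLUTIONS OF LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each sparsest solution of a linear system is the unique solution of a weighted $\ell_1$-problem, but the weight depends on that solution. We study how many weights, fixed before the right-hand side is seen, are needed to recover all $k$-sparse vectors in $\mathbb R^n$. Let $k/n$ be fixed and $n$ be large. We construct $m\times n$ matrices for which $\exp((\log n)^{15})$ weights suffice, with $m/n$ arbitrarily close to the *weak* Donoho–Tanner threshold. We also construct such matrices with $m\le Ck$, where $C$ is an absolute constant, although a single weight requires $m$ to be at least of order $k\log(n/k)$. Conversely, for every matrix, more than $n^{1/4}$ weights are needed to improve this order when $k/n$ is small. If $m/n$ is bounded away from one, then $\Omega(n/\log n)$ weights are needed to pass the sparsity $0.239\ldots n$, and Gaussian matrices need exponentially many. Our matrices have entries of widely varying magnitude, and the results concern exact recovery only.

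**Key words.** sparsest solution, weighted $\ell_1$-minimization, optimal weight, uniform recovery, phase transition

## 1. Introduction

Many tasks in signal processing, statistics, and error correction lead to the problem

$$\min\{\|x\|_0: Ax=b\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $m<n$. A widely used approach is to solve several linear programs

$$\min\{\|Wx\|_1: Ax=b\},\qquad W=\operatorname{diag}(w),\quad w\ge0,\tag{1.2}$$

with different weights (see, e.g., [4, 25]). Zhao and Kočvara [24] showed that every sparsest solution has an *optimal weight*, that is, a weight for which it is the unique solution of (1.2). They related such weights to the densest slack variables of the dual problem and proposed a convex method to search for them. Their explicit optimal weights depend on the unknown support, and there are exponentially many supports. This raises the question of how much a weight must know about the solution.

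Call a list of weights *$k$-complete* for $A$ if it contains an optimal weight for every vector with at most $k$ nonzero entries. Let $N(A,k)$ be the smallest size of such a list, with $N(A,k)=\infty$ if none exists. The list does not depend on $b$. Solving (1.2) for each of its members produces all $k$-sparse solutions of $Ax=b$. In particular, it produces all solutions of (1.1) whenever the optimal value is at most $k$, whether or not the sparsest solution is unique.

The case $N(A,k)=1$ is uniform $\ell_1$-recovery after a scaling of the columns. It requires $m\ge ck\log(n/k)$ for every matrix [13, 22]. For Gaussian matrices, uniform $\ell_1$-recovery is governed by the strong threshold [9, 10], which permits only $k\approx0.239n$ even as $m/n\to1$ [11, 18, 23]. A fixed vector with $k=\rho n$ is recovered as soon as $m/n$ exceeds the weak threshold [1, 9, 10]

$$\psi(\rho)=\inf_{\theta>0}\big\{\rho(1+\theta^2)+(1-\rho)\,\mathbb E(|g|-\theta)_+^2\big\},\qquad g\sim\mathcal N(0,1).$$

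Note that $\psi(\rho)<1$ for every $\rho<1$. Earlier work on choosing weights includes the optimization of a single weight by Juditsky and Nemirovski [17], and the two-step method of Khajehnejad et al. [19], which improves the weak threshold for certain random signals. Neither addresses the size of a complete list.

In this paper we prove the following results for fixed $\rho\in(0,1)$, $k=\lfloor\rho n\rfloor$, and sufficiently large $n$.

1. For each $\varepsilon>0$, some matrix with $m\le(\psi(\rho)+\varepsilon)n$ has $N(A,k)\le\exp((\log n)^{15})$. The same bound holds for some matrix with $m\le Ck$, where $C$ is absolute.
2. Let $\rho>\rho_*:=\mathbb P(|g|>\sqrt{2\log2})\approx0.239$ and $m\le\delta n$ with $\delta<1$ fixed. Then every matrix has $N(A,k)\ge cn/\log n$. A Gaussian matrix with $m=\lfloor\delta n\rfloor$ has $N(A,k)\ge e^{cn}$ with high probability.
3. If $\rho<1/5$ and $m\le(k/60)\log(1/(5\rho))$, then every matrix has $N(A,k)>n^{1/4}$.

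Thus, for suitable matrices, a weight carrying polylogarithmically many bits overcomes either classical limit of uniform $\ell_1$-recovery. For every matrix, logarithmically many bits are necessary. These statements describe the power of the programs (1.2), and we do not propose a competitor to algebraic decoders such as Prony's method.

In coding theory, a short random key can make adversarial errors behave like random ones [16, 21]. There the key changes the encoding, whereas here $A$ and $b$ are fixed. Our main step is to build one matrix whose column scalings imitate many independent block diagonal matrices, each using almost all the rows.

Section 2 treats optimal weights and the diagonal blocks. The matrix is constructed in section 3, and its list of weights is analyzed in section 4. Section 5 contains the lower bounds.

*Notation.* We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, and $x\circ y$ for the entrywise product. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Gaussian vectors and matrices have independent standard normal entries, and logarithms are natural. The standard concentration inequalities that we use can be found in [2].

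## 2. Optimal weights and random blocks

We begin with the usual null space description of uniqueness.

**Lemma 2.1.** *Let $S=\operatorname{supp}(x)$. A weight $w\ge0$ is optimal for $x$ if and only if*

$$\sum_{j\in S}w_j\operatorname{sign}(x_j)h_j+\sum_{j\notin S}w_j|h_j|>0\quad\text{for all }0\ne h\in\ker A.\tag{2.1}$$

*This property depends only on the signs of $x$. It is preserved when entries of $x$ are replaced by zero, and under sufficiently small perturbations of $A$ and $w\ge0$.*

*Proof.* The left side of (2.1) is the directional derivative at $x$ of a convex piecewise linear function, which gives the equivalence. Removing an index from $S$ cannot decrease the left side. Finally, suppose that (2.1) fails along a sequence converging to $(A,w)$. A limit point of the violating unit vectors then violates (2.1) at $(A,w)$. $\square$

For a block diagonal matrix, it suffices to check (2.1) in each block. Also, if the columns in $S$ are independent, then the weight equal to $0$ on $S$ and $1$ elsewhere is optimal (cf. [24, Theorem 2.4]).

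**Definition 2.2.** A pair $(\alpha,\beta)>0$ is *admissible* if there is $c>0$ such that, for every large $D$, some probability density $\nu_D$ on $\mathbb R^D$ has the following property. Let $x\in\mathbb R^l$ be fixed with $\alpha\|x\|_0+\beta l\le D$, and draw the columns of a $D\times l$ matrix independently from $\nu_D$. Then $e$ is optimal for $x$ with probability at least $1-e^{-cD}$.

To find admissible pairs, we use Gordon's escape theorem [15] in the following form.

**Lemma 2.3.** *Let $\Phi\in\mathbb R^{d\times l}$ have full column rank, and let $x\in\mathbb R^l$ have support $S$. Let $\mathcal Y$ consist of the vectors $y\in\mathbb R^d$ for which there is $\theta\ge0$ with*

$$(\Phi^Ty)_j=\theta\operatorname{sign}(x_j)\quad(j\in S),\qquad|(\Phi^Ty)_j|\le\theta\quad(j\notin S).$$

*Suppose that $(1+\varepsilon)\,\mathbb E\operatorname{dist}(g,\mathcal Y)^2\le D$ for Gaussian $g\in\mathbb R^d$. If $D$ is large and $G\in\mathbb R^{D\times d}$ is Gaussian, then $e$ is optimal for $x$ with respect to $G\Phi$ with probability at least $1-e^{-c(\varepsilon)D}$.*

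Indeed, $\mathcal Y$ lies in the polar of the image under $\Phi$ of the $\ell_1$-descent cone at $x$, so [5, Corollary 3.3 and Proposition 3.6] apply. Taking $\Phi=I$ and a fixed $\theta$ gives the first example.

**Proposition 2.4.** *Let $\theta,\varepsilon>0$ and $\beta_\theta=\mathbb E(|g|-\theta)_+^2$. Then $(1+\varepsilon)(1+\theta^2-\beta_\theta,\ \beta_\theta)$ is admissible.*

In the second example, $\alpha$ stays bounded as $\beta\to0$. The dual certificates have quadratic peaks, as in super-resolution [3].

**Proposition 2.5.** *There is an absolute constant $\alpha_0$ such that $(\alpha_0,\beta)$ is admissible for every $\beta>0$.*

*Proof.* Let $D_0,U$ be positive integers. Suppose that $x\in\mathbb R^l$ has support $S$ with $|S|\le D_0$, and that $l\le1.28^UD_0$. All implied constants below are absolute.

Give each column $j$ an independent uniform *type*

$$(i,\omega_1,\dots,\omega_U)\in[D_0]\times(\{0,1\}^7)^U,$$

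and put $z_j=\sum_{u=1}^U2\cdot3^{-u}\omega_u\in[0,1]^7$. Its *cell* of level $u\in\{0,\dots,U\}$ is $(i,\omega_1,\dots,\omega_u)$. For each cell of level $u$, the matrix $\Phi$ has nine rows. In these rows, column $j$ equals $10^{-u}(1,z_j,\|z_j\|_2^2)$ if it belongs to the cell, and zero otherwise. Append the private rows $10^{-U}I_l$, which are assigned level $U$ and ensure full column rank.

Fix the types. Clip the level-$u$ coordinates of $g$ to $[-4(u+1),4(u+1)]$, and call the result $\bar g$. Since $\mathbb E(|g_1|-a)_+^2\le e^{-a^2/2}$, we have $\mathbb E\|g-\bar g\|_2^2\le2D_0$.

Put $F=\Phi^T\bar g$. Each cell of level $u$ contributes to $F_j$ a polynomial in the span of $1,z,\|z\|_2^2$, evaluated at $z_j$, with coefficients $O((u+1)10^{-u})$. Let $Q_i$ be the sum of the polynomials of the cells containing column $i$, plus its private term.

If columns $i,j$ share their cell of level $u<U$ but not that of level $u+1$, then $\|z_i-z_j\|_2\ge3^{-u-1}$ and $|F_j-Q_i(z_j)|=O(9^{-u-1})$. Hence, for an absolute constant $C_1$, we have $\|F\|_\infty\le C_1$ and

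$$|F_j-Q_i(z_j)|\le C_1\|z_j-z_i\|_2^2\tag{2.2}$$

for all such pairs. Also $F_i=Q_i(z_i)$.

Set $\theta=7C_1$, and call $i\in S$ *crowded* if its cell of level $U$ contains another column. For each crowded $i$, change its private coordinate so that $F_i$ becomes $\theta\operatorname{sign}(x_i)$. The squared size of this change is $O(100^U)$.

For any other $i\in S$, let $u_i$ be the first level at which its cell contains no other member of $S$. Add to that cell the polynomial

$$\theta\operatorname{sign}(x_i)\big(1-\|z-z_i\|_2^2/7\big)-Q_i(z),$$

a change of squared size $O(100^{u_i})$. The modified cells are disjoint and contain no crowded member of $S$. By (2.2), the resulting vector belongs to $\mathcal Y$. Thus $\mathbb E_g\operatorname{dist}(g,\mathcal Y)^2=O(D_0+X)$, where

$$X=\sum_{u=1}^U100^uX_{u-1}+100^UX'.$$

Here $X_u$ counts the members of $S$ that share their level-$u$ cell with another member, and $X'$ counts the crowded members.

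Over the random types, $\mathbb EX_u\le D_0128^{-u}$ and $\mathbb EX'\le D_0100^{-U}$. Changing one type changes each count by at most three. By McDiarmid's inequality, with probability at least $1-e^{-c(U)D_0}$,

$$\mathbb E_g\operatorname{dist}(g,\mathcal Y)^2\le C_2D_0,$$

where $C_2$ is absolute.

Now take $D_0=\lfloor D/(2C_2)\rfloor$ and $\alpha_0=4C_2$, and choose $U$ with $1.28^U\ge\alpha_0/\beta$. For large $D$, the condition $\alpha_0|S|+\beta l\le D$ implies our assumptions on $x$. By Lemma 2.3, $G\Phi$ fails with probability exponentially small in $D$.

Up to permutation, there are only polynomially many choices of $l$ and of the signs of $x$. We can therefore fix the columns of $G$ associated with the cells so that all conditional failure probabilities are exponentially small. The columns of $G\Phi$ are then independent and identically distributed. Their private Gaussian terms give them a density. $\square$

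## 3. A matrix with many block diagonal limits

Fix an admissible pair $(\alpha,\beta)$ and $\varepsilon\in(0,1)$. In this section and the next, $n$ is large, $k\le n$, and constants may depend on $\alpha,\beta,\varepsilon$. Put

$$\Lambda=\alpha k+\beta n,\qquad q=\lceil\log n\rceil,\qquad y_\ell=3(\alpha+\beta)nq^{-\ell}.$$

Choose $r$ with $q^6\le y_r<q^7$, and set

$$D=\lfloor(1+\varepsilon)y_{r-1}\rfloor,\qquad T=\lfloor\varepsilon\Lambda\rfloor.$$

Then $q^r\le n$ and $T=\Theta(n)$. Moreover, $r=o(q)$, so $(1\pm1/q)^r\to1$.

We shall lay the columns along a line and assign a block of $D$ rows to each short window of the line. The order is formed by repeated random splitting, and the random function that splits a group depends on where the group lies. Sliding the arrangement along the line then changes the splitting at all finer scales.

A *segment* of length $\ell\le r$ is a sequence $\sigma=(\sigma_1,\dots,\sigma_\ell)$ with $\sigma_i=\lfloor a_i/y_{i-1}\rfloor$, where

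$$0\le a_1\le\dots\le a_\ell<(1+\varepsilon)\Lambda,\qquad a_\ell<a_i+y_i\quad(i\le\ell).\tag{3.1}$$

The empty sequence is a segment. Every prefix $\sigma|i$ of a segment is a segment, and every segment extends to one of length $r$. Segments of length $r$ are called *blocks*.

**Lemma 3.1.** *There are at most $(1+o(1))(1+\varepsilon)\Lambda/y_{r-1}$ blocks.*

*Proof.* The last entry $v=\sigma_r$ lies in $[0,V)$, where $V=\lceil(1+\varepsilon)\Lambda/y_{r-1}\rceil$, and $\sigma_1=0$. For $2\le i<r$, we have $a_i\in(a_r-y_i,a_r]$. Hence $\sigma_i$ is either $\lfloor v/q^{r-i}\rfloor$ or one less. The second case is possible only if the base-$q$ digit of $v$ in position $r-1-i$ is zero.

Thus $v$ gives at most $2^{z(v)}$ blocks, where $z(v)$ counts the zeros among its last $r-2$ digits. The sum of $2^{z(v)}$ over $q^{r-2}$ consecutive integers is $(q+1)^{r-2}$. The number of blocks is therefore at most $(V+q^{r-2})(1+1/q)^r$, and $q^{r-2}=o(V)$. $\square$

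Choose the following independently:

- for each segment $\sigma$ of length less than $r$, a uniformly random function $\chi_\sigma:[n]\to\{0,\dots,q-1\}$;
- for each block $\sigma$ and each $j\in[n]$, a vector $v_\sigma(j)$ with density $\nu_D$.

For $\sigma$ of length $\ell<r$, the *address* $p_\sigma(j)$ is the integer with base-$q$ digits $\chi_{\sigma|0}(j),\dots,\chi_{\sigma|\ell}(j)$, the first being the most significant. The matrix $A$ has $D$ rows for each block $\sigma$. In these rows its $j$th column is

$$R^{c_\sigma(j)}v_\sigma(j),\qquad c_\sigma(j)=\sum_{\ell=1}^r2n^{4(r-\ell)}\sigma_\ell\,p_{\sigma|\ell-1}(j),\tag{3.2}$$

where $R>1$ will be chosen later. By Lemma 3.1, $A$ has at most $(1+\varepsilon)^3\Lambda$ rows.

For $S\subseteq[n]$ with $|S|=k$, define the *load* of a set $J$ by

$$\mu(J)=\alpha|J\cap S|+\beta|J|.$$

The next procedure uses $S$ and serves only to define the list. We will show that a suitable run needs very little information about $S$.

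**Algorithm 3.2.** Let $S$ and a shift $\tau\in\{0,\dots,T-1\}$ be given.

*Step 0.* The node of level $0$ is $[n]$. It has the interval $[\tau,\tau+\Lambda)$ and the empty segment.

*Step 1.* For $\ell=0,\dots,r-1$, treat each node $J$ of level $\ell$, with segment $\sigma$, as follows.

- Split $J$ into the children $J_i=J\cap\chi_\sigma^{-1}(i)$, $0\le i<q$.
- Call $J$ *regular* if $|q\mu(J_i)/\mu(J)-1|\le1/q$ for every $i$.
- Divide the interval of $J$ among its children, from left to right. Use equal lengths if $J$ is regular, and lengths proportional to $\mu(J_i)$ otherwise.
- Give a child with left endpoint $a$ the segment $(\sigma,\lfloor a/y_\ell\rfloor)$.

*Step 2.* Assign column $j$ to the block $\sigma(j)$ of the level-$r$ node containing it.

Let $\mathcal E_\ell$ be the following event: for every segment $\sigma$ of length $i<\ell$, each of the $q^{i+1}$ level sets of $p_\sigma$ has size within a factor two of $nq^{-i-1}$. This event involves only the functions $\chi_\sigma$ with $\sigma$ of length less than $\ell$. There are polynomially many such sets, each of expected size $\Omega(q^6)$. Chernoff's inequality gives $\mathbb P(\mathcal E_r)\to1$.

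**Lemma 3.3.** *On $\mathcal E_\ell$, Algorithm 3.2 is well defined down to level $\ell$ for all $S$ and $\tau$. On $\mathcal E_r$, the columns assigned to any block have load at most $D$.*

*Proof.* The ratio of load to interval length equals one at the root. From a node to its child, it changes by a factor in $[1-1/q,1+1/q]$. On $\mathcal E_\ell$, a node of level $i\le\ell$ has positive load at most $2(\alpha+\beta)nq^{-i}$, so its interval has length at most $y_i$. By induction, the left endpoints along each branch satisfy (3.1).

The level-$r$ nodes assigned to one block have disjoint intervals whose left endpoints lie in a window of length $y_{r-1}$. Their total load is at most $(1+1/q)^r(y_{r-1}+y_r)\le D$. $\square$

Let $x$ have support $S$. Call a block $\sigma$ *bad* if, for $J=\{j:\sigma(j)=\sigma\}$, the weight $e$ is not optimal for $(x_j)_{j\in J}$ with respect to the matrix $(v_\sigma(j))_{j\in J}$. Let $S_{\rm bad}$ be the part of $S$ assigned to bad blocks.

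**Lemma 3.4.** *Suppose that $\mathcal E_r$ holds and that, in each block, any $D$ of the vectors $v_\sigma(j)$ are independent. If $R$ is sufficiently large, then every run of Algorithm 3.2 gives an optimal weight for $x$ with respect to $A$. This weight depends only on the nodes, their segments, and $S_{\rm bad}$.*

*Proof.* We first express the assignment as a maximization. Fix a segment $\sigma'$ of length $\ell-1$. Let $t_1<t_2<\cdots$ be the last entries of its length-$\ell$ extensions used in the run.

The nodes with these segments are level sets of $p_{\sigma'}$, and their left endpoints increase with the address. Let $d_i$ be the largest address of a node with segment $(\sigma',t_i)$. Such nodes then have addresses in $(d_{i-1},d_i]$, where $d_0=-1$. Put

$$u_{(\sigma',t_1)}=0,\qquad u_{(\sigma',t_{i+1})}=u_{(\sigma',t_i)}+(t_{i+1}-t_i)(2d_i+1),$$

and put $u_\sigma=n^3$ for unused segments.

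The integer $2tp-u_{(\sigma',t)}$ increases from $t=t_i$ to $t=t_{i+1}$ if $p>d_i$, and decreases otherwise. Since segment entries and addresses are less than $n$, its absolute value is at most $n^3$, and at most $2n^2$ for used segments. Consequently, for $p\in(d_{i-1},d_i]$, its unique maximizer is $t_i$.

Set $U_\sigma=\sum_{\ell=1}^rn^{4(r-\ell)}u_{\sigma|\ell}$. We claim that

$$c_{\sigma(j)}(j)-U_{\sigma(j)}>c_\sigma(j)-U_\sigma\qquad(\sigma\ne\sigma(j)).\tag{3.3}$$

If the two blocks first differ at entry $\ell$, the earlier terms agree. Term $\ell$ favors $\sigma(j)$ by at least $n^{4(r-\ell)}$, while the later terms contribute at most $4n^3n^{4(r-\ell-1)}$. This proves (3.3).

Let $\omega_j=0$ on $S_{\rm bad}$ and $\omega_j=1$ elsewhere. Define

$$s_j=R^{c_{\sigma(j)}(j)-U_{\sigma(j)}},\qquad w_j=\omega_js_j.$$

In (1.2), use the variables $s_jx_j$, and multiply the rows of block $\sigma$ by $R^{-U_\sigma}$. The weight becomes $\omega$. By (3.3), as $R\to\infty$, the matrix tends to the block diagonal matrix whose $j$th column is $v_{\sigma(j)}(j)$, placed in block $\sigma(j)$.

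For this limit, $\omega$ is optimal in every block that is not bad. A bad block has load at most $D$. Definition 2.2 then forces it to contain at most $D$ members of $S$, since a unique $\ell_1$-minimizer has independent support columns. By hypothesis these columns are independent, so $\omega$ is optimal there as well.

Lemma 2.1 now gives optimality for all large $R$. There are finitely many sign vectors and shifts, so one value of $R$ serves them all. $\square$

## 4. The size of the list

It remains to find a shift with few irregular nodes and few bad blocks. Different shifts share random variables, and we control this dependence as in [14].

**Lemma 4.1** (Finner [12]). *Let $f_1,\dots,f_M$ be nonnegative functions of a family of independent random variables. If each variable affects at most $K\ge1$ of the functions, then*

$$\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^K)^{1/K}.$$

**Lemma 4.2.** *With probability tending to one, the following holds for every $x\in\{0,\pm1\}^n$ with $\|x\|_0=k$. For some shift, Algorithm 3.2 has at most $q^6$ irregular nodes and bad blocks in total.*

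*Proof.* Fix $x$ and $\ell\in\{0,\dots,r\}$. Condition on the functions $\chi_\sigma$ with $\sigma$ of length less than $\ell$, and assume $\mathcal E_\ell$. This determines the level-$\ell$ nodes and their segments for every shift.

Fix a column $j$ and a segment $\sigma$ of length $\ell$. We claim that the level-$\ell$ node containing $j$ has segment $\sigma$ for at most

$$K_\ell:=2qy_\ell\tag{4.1}$$

shifts. For $\ell=0$, this follows from $T\le y_0$.

For $\ell\ge1$, the prefixes of $\sigma$ specify all the splitting functions along the branch containing $j$. They therefore determine the nodes of this branch, their regularity, and the relative positions of their intervals. The left endpoint of the last node is thus $\tau+a$, where $a$ is the same for all shifts under consideration. This endpoint lies in a prescribed window of length $qy_\ell$, which proves the claim.

For $\ell<r$, consider the events that a node is irregular, one for each shift and each node of level $\ell$. The event for a node $J$ with segment $\sigma$ depends only on $\chi_\sigma(j)$, $j\in J$. By Hoeffding's inequality, its probability is at most

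$$2q\exp\Big(-\frac{2\beta^2|J|}{(\alpha+\beta)^2q^4}\Big).$$

For $\ell=r$, consider instead the events that a block is bad, one for each shift and each used block. Such an event depends only on the vectors $v_\sigma(j)$ of the assigned columns. By Lemma 3.3 and Definition 2.2, its probability is at most $e^{-cD}$.

In either case there are at most $nT$ events, and each has probability at most $e^{-2\vartheta_\ell}$, where

$$\vartheta_\ell=c_1y_\ell/q^4\ge c_1q^2$$

for a constant $c_1>0$. By (4.1), each underlying variable affects at most $K_\ell$ events. Let $Z_\ell$ count the events that occur. Lemma 4.1 yields

$$\mathbb E\exp(\vartheta_\ell Z_\ell/K_\ell)\le(1+e^{-\vartheta_\ell})^{nT}\le2.$$

Except with probability $2e^{-2n}$, we therefore have

$$Z_\ell\le2nK_\ell/\vartheta_\ell=O(nq^5).$$

Take a union bound over the at most $3^n$ sign vectors and the $r+1$ levels, and recall that $\mathbb P(\mathcal E_r)\to1$. Since $T=\Theta(n)$, the average number of irregular nodes and bad blocks per shift is $O(rq^5)=o(q^6)$. $\square$

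We can now state the main result.

**Theorem 4.3.** *Let $(\alpha,\beta)$ be admissible and let $\varepsilon>0$. For all sufficiently large $n$ and every $k\le n$, there is a matrix $A$ with $n$ columns and at most $(1+\varepsilon)(\alpha k+\beta n)$ rows such that*

$$N(A,k)\le\exp\big((\log n)^{15}\big).$$

*Proof.* Apply the construction with a smaller $\varepsilon$ to obtain the stated number of rows. Fix a realization satisfying Lemma 4.2 and the hypotheses of Lemma 3.4. The independence hypothesis holds almost surely because $\nu_D$ is a density.

For every sign vector with exactly $k$ nonzero entries, choose a shift from Lemma 4.2 and take the weight from Lemma 3.4. By Lemma 2.1, the resulting list is $k$-complete.

To count its distinct members, observe that a regular node is divided without reference to $S$. The weight can therefore be reconstructed from:

- the shift $\tau$;
- the positions of the irregular nodes in the tree, with the numbers $|J_i\cap S|$ for their children;
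- the bad blocks, with the members of $S$ assigned to them.

Each irregular node allows at most $2n(n+1)^q=e^{O(q^2)}$ choices. A block receives at most $D/\beta$ columns, so each bad block allows at most $n2^{D/\beta}=e^{O(q^8)}$ choices. Hence the list has at most $Te^{O(q^{14})}$ members. $\square$

**Corollary 4.4.** *There is an absolute constant $C$ with the following property. Fix $\rho\in(0,1)$ and $\varepsilon>0$, and let $k=\lfloor\rho n\rfloor$. For large $n$, the bound $N(A,k)\le\exp((\log n)^{15})$ holds*

*(i) for some $m\times n$ matrix with $m\le(\psi(\rho)+\varepsilon)n$;*

*(ii) for some $m\times n$ matrix with $m\le Ck$.*

*Proof.* For (i), apply Theorem 4.3 to Proposition 2.4, with $\theta$ nearly attaining $\psi(\rho)$. For (ii), apply it to Proposition 2.5 with $\beta=\rho/2$. $\square$

*Remark 4.1.* Since $\psi(\rho)<1$, part (i) gives underdetermined systems for every $\rho<1$. It includes cases with $m<2k$, where $k$-sparse solutions are not always unique. The list then returns all of them.

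*Remark 4.2.* The entries of (3.2) and the weights span a very large range. We make no claim about numerical stability or bit complexity.

## 5. Lower bounds

Let $w^1,\dots,w^N$ be a $k$-complete list. By Lemma 2.1 and the finiteness of the set of sign vectors, we may assume that all weights are positive. For $\lambda$ in the probability simplex $\Delta\subset\mathbb R^N$, put

$$w^\lambda=\sum_t\lambda_tw^t,\qquad B_\lambda=A\operatorname{diag}(w^\lambda)^{-1},\qquad\varphi_t(j)=\frac{\lambda_tw_j^t}{w_j^\lambda},\qquad\mu_t=\sum_j\varphi_t(j).$$

Then $\sum_t\varphi_t(j)=1$ and $\sum_t\mu_t=n$. We obtain a contradiction by finding $\lambda$, a vector $u\in\ker B_\lambda$, and a set $S$ with $|S|\le k$ such that

$$\sum_{j\in S}\varphi_t(j)|u_j|>\sum_{j\notin S}\varphi_t(j)|u_j|\qquad\text{for every }t.\tag{5.1}$$

Indeed, write $u=w^\lambda\circ h$. The vectors $h_S$ and $-h_{S^c}$ have the same image under $A$, and the second is cheaper for every weight in the list.

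The following lemma reduces the task to defeating one weight for each $\lambda$.

**Lemma 5.1** (Knaster, Kuratowski, and Mazurkiewicz [20]). *Let $C_1,\dots,C_N$ be relatively open subsets of $\Delta$. If every $\lambda$ belongs to some $C_t$ with $\lambda_t>0$, then $\bigcap_tC_t\ne\emptyset$.*

This follows from the usual closed version by shrinking the open cover $\{C_t\cap\{\lambda_t>0\}\}$ to a closed cover.

**Theorem 5.2.** *Fix $\rho\in(\rho_*,1)$ and $\delta<1$, and let $k=\lfloor\rho n\rfloor$. There is $c>0$ such that, for large $n$, every $m\times n$ matrix with $m\le\delta n$ satisfies $N(A,k)\ge cn/\log n$.*

*Proof.* Choose $0<\theta<\theta'<\sqrt{2\log2}$ with $\rho':=\mathbb P(|g_1|>\theta)<\rho$. Let $f$ be the continuous even function equal to $-|v|$ for $|v|\le\theta$, equal to $|v|$ for $|v|\ge\theta'$, and linear in between. It has a finite Lipschitz constant $L$, and

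$$\gamma:=\mathbb Ef(g_1)\ge\sqrt{2/\pi}\,\big(2e^{-\theta'^2/2}-1\big)>0.$$

Let $P$ be the orthogonal projector onto $\ker B_\lambda$, and let $g\in\mathbb R^n$ be Gaussian. Set $u=Pg$, $\pi_j=\sqrt{P_{jj}}$, and

$$S=\{j:|u_j|>\theta\pi_j\},\qquad F_t=\sum_j\varphi_t(j)\,\pi_jf(u_j/\pi_j),$$

where terms with $\pi_j=0$ are zero. The inequality $F_t>0$ implies (5.1) for $t$. By Markov's inequality,

$$\mathbb P(|S|\le k)\ge\eta:=1-\rho'/\rho>0.$$

As a function of $g$, $F_t$ is $L\sqrt{\mu_t}$-Lipschitz. Moreover,

$$\sum_t\mathbb EF_t=\gamma\sum_j\pi_j\ge\gamma\operatorname{tr}P\ge\gamma(1-\delta)n,\qquad\sum_t\sqrt{\mu_t}\le\sqrt{Nn}.$$

Thus some $t$ with $\lambda_t>0$ satisfies $\mathbb EF_t/\sqrt{\mu_t}\ge\gamma(1-\delta)\sqrt{n/N}$. Gaussian concentration gives $\mathbb P(F_t\le0)\le e^{-c'n/N}$. This is less than $\eta/N$ if $N<cn/\log n$ and $c$ is small.

For fixed $g$, the function $F_t$ is continuous in $\lambda$. By Fatou's lemma, the sets

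$$C_t=\{\lambda:\mathbb P(F_t>0)>1-\eta/N\}$$

are open. Lemma 5.1 gives a common point. At that point, the events $|S|\le k$ and $F_t>0$ for all $t$ occur together with positive probability, contradicting completeness. $\square$

To obtain the logarithmic factor, we replace the Gaussian null vector by the difference of two compressible vectors with the same image. Geometric superpositions of sparse vectors were used for a related purpose in [8].

**Theorem 5.3.** *Fix $\rho\in(0,1/5)$ and let $k=\lfloor\rho n\rfloor$. For large $n$, every $m\times n$ matrix with*

$$m\le\frac k{60}\log\frac1{5\rho}$$

*satisfies $N(A,k)>n^{1/4}$.*

*Proof.* Suppose that $N\le n^{1/4}$. We may assume that $A$ has full row rank. Implied constants in this proof depend only on $\rho$.

Put $p=\rho/3$ and $\kappa=p/30$, and define

$$z=\sum_{i\ge0}30^{-i}(\xi^i+\kappa\eta^i)\in\mathbb R^n.$$

Here all entries are independent, those of $\xi^i$ are Bernoulli$(p)$, and those of $\eta^i$ have density $e^{-|v|}/2$. Write $\xi=\xi^0$ and $\zeta=z-\xi$. Then $\mathbb E|\zeta_j|\le p/10$.

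Fix $\lambda$, and let $B=B_\lambda$ and $Y=Bz$. We have $\zeta=\kappa\eta^0+\tilde z/30$, where $\tilde z$ is a copy of $z$ independent of $\xi$ and $\eta^0$. Writing $H$ for differential entropy, we obtain

$$I(\xi;Y)=H(Bz)-H(B\zeta)\le H(Bz)-H(B\tilde z/30)=m\log30.\tag{5.2}$$

These entropies are finite because the densities are bounded and have finite second moments.

Let $(\xi',z')$ be a conditionally independent copy of $(\xi,z)$ given $Y$, and put $\zeta'=z'-\xi'$. Take

$$u=z-z'\in\ker B,\qquad S=\{j:\xi_j\ne\xi_j'\}.$$

Since $\xi$ and $\xi'$ have the same law, $|S|\le k$ with probability $1-o(1)$. Inequality (5.1) for $t$ follows from the event

$$K_t:\qquad\sum_{j\in S}\varphi_t(j)>\sum_j\varphi_t(j)(|\zeta_j|+|\zeta_j'|).$$

Call $t$ *large* if $\mu_t\ge n/(2N)$. We claim that $\mathbb P(K_t)>1-1/(2N)$ for some large $t$. Assume the contrary.

For large $t$, Chebyshev's inequality shows that, except with probability $o(1/N)$,

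$$\sum_j\varphi_t(j)\xi_j\ge0.9p\mu_t,\qquad\sum_j\varphi_t(j)(|\zeta_j|+|\zeta_j'|)\le0.3p\mu_t.$$

It follows that

$$\mathbb P\Big(\sum_j\varphi_t(j)\xi_j\xi_j'>0.5p\mu_t\Big)\ge\frac1{4N}.$$

Form an independent random partition $U_1,\dots,U_N$ of $[n]$ by placing each $j$ in $U_t$ with probability $\varphi_t(j)$. Apply Chebyshev's inequality conditionally on $(\xi,\xi')$, and then Markov's inequality. For each large $t$, with probability $1-o(1)$ over the partition, the set $U=U_t$ satisfies

$$|U|\le2\mu_t,\qquad\mathbb P\Big(\sum_{j\in U}\xi_j\xi_j'\ge0.4p\mu_t\Big)\ge\frac1{8N}.\tag{5.3}$$

Fix such a set $U$. Let $f$ and $f_U$ be the densities of $Bz$ and $B(z-\xi_U)$. The variable

$$\iota=\log f_U(B(z-\xi_U))-\log f(Bz)$$

has mean $I(\xi_U;Y)$.

Because of the term $\kappa\eta^0$, shifting one coordinate by $s$ changes the density of $z$, or of $z-\xi_U$, by a factor at most $e^{|s|/\kappa}$. Integration over translates of $\ker B$ preserves this bound. Thus $x\mapsto\log f(Bx)$ and $x\mapsto\log f_U(Bx)$ are $1/\kappa$-Lipschitz in each coordinate. The Efron–Stein inequality gives $\operatorname{Var}\iota=O(n)$. Hence, except with probability $1/(16N)$,

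$$\iota\le I(\xi_U;Y)+O(\sqrt{nN}).$$

The joint law of $\xi_U$ and $(Y,\xi')$ has density $e^\iota$ with respect to the product of their laws. Under that product, the sum in (5.3) is binomial with parameters $|U|$ and $p^2$. It reaches $0.4p\mu_t$ with probability at most $(5\mathrm ep)^{0.4p\mu_t}\le(5\rho)^{0.4p\mu_t}$. Comparison with (5.3) yields

$$I(\xi_U;Y)\ge0.4p\mu_t\log\frac1{5\rho}-O(\sqrt{nN}).$$

For every partition, independence of the entries of $\xi$ implies $\sum_tI(\xi_{U_t};Y)\le I(\xi;Y)$. The large indices have total mass at least $n/2$, and $N\sqrt{nN}=o(n)$. Averaging over the partition and using (5.2), we find

$$m\log30\ge(1-o(1))\frac{\rho n}{15}\log\frac1{5\rho}.$$

Since $15\log30<60$, this contradicts the hypothesis and proves the claim.

To apply Lemma 5.1, write $z'=z-w^\lambda\circ h$ with $h\in\ker A$. Let $\phi(\xi,z)$ and $\phi(z)$ denote the joint and marginal densities. The density of $(\xi,z,\xi',h)$ is

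$$\frac{\phi(\xi,z)\,\phi(\xi',z-w^\lambda\circ h)}{\int_{\ker A}\phi(z-w^\lambda\circ h')\,dh'}.$$

It is continuous in $\lambda$, since $\phi$ is positive, continuous, and exponentially decaying. As $K_t$ is defined by a strict inequality, Fatou's lemma shows that $\{\lambda:\mathbb P(K_t)>1-1/(2N)\}$ is open.

By Lemma 5.1, these sets have a common point. There all the events $K_t$ and $|S|\le k$ occur together with positive probability, contradicting completeness. $\square$

Finally, the matrix in Corollary 4.4(i) cannot be replaced by a Gaussian matrix, even if the list is tailored to it.

**Theorem 5.4.** *Fix $\rho\in(\rho_*,1)$ and $\delta\in(0,1)$, and let $k=\lfloor\rho n\rfloor$. There is $c>0$ such that a Gaussian $\lfloor\delta n\rfloor\times n$ matrix satisfies $N(A,k)\ge e^{cn}$ with probability tending to one.*

*Proof.* Let $P$ project onto $\ker A$, and put $\pi_j=\sqrt{P_{jj}}$. There are $\varepsilon_0,C_0>0$ such that the following hold with high probability:

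(a) $\pi_j^2\ge(1-\delta)/2$ for all $j$.

(b) For every $v\in\mathbb R^n$ and every $J$ with $|J|\ge(1-\varepsilon_0)n$, some $v'$ supported on $J$ satisfies $Av'=Av$ and $\|v'\|_1\le C_0\sqrt n\,\|v\|_2$.

Property (a) follows from concentration of the beta variables $P_{jj}$. For (b), the singular value bounds of [6] and a union bound give $\|A\|_2\le3\sqrt n$, and show that every such column submatrix has $m$th singular value $\Omega(\sqrt n)$. Take the solution of least Euclidean norm.

Fix such an $A$, and use $\theta,\rho',f,\gamma$ from the proof of Theorem 5.2. Let $u=Pg$. Let $S$ be the union of $\{j:|u_j|>\theta\pi_j\}$ and a random set that includes each index independently with probability $p=(\rho-\rho')/2$. Then $|S|\le k$ with probability bounded away from zero. It suffices to show that any fixed $w>0$ is optimal for $u_S$ with probability at most $e^{-c'n}$, where $c'>0$ does not depend on $w$.

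Scale $w$ so that its $\lfloor\varepsilon_0n\rfloor$th largest entry is one. By (b), every $Av$ has a representation of weighted cost at most $C_0\sqrt n\,\|v\|_2$. Fix a small $\varepsilon\le\varepsilon_0/3$ and a constant $M>\max\{1,C_0\sqrt{2/(p\varepsilon)}\}$. Put $H=\{j:w_j>M\}$.

*Case 1: $|H|>\varepsilon n$.* Except with exponentially small probability, $|S\cap H|\ge p\varepsilon n/2$. The vector $\operatorname{sign}(u)_{S\cap H}$ then has cost at least

$$M|S\cap H|>C_0\sqrt{n|S\cap H|},$$

so it is not a minimizer.

*Case 2: $|H|\le\varepsilon n$.* At least $\varepsilon_0n/2$ indices outside $H$ have $w_j\ge1$. Thus

$$F=\sum_{j\notin H}w_j\pi_jf(u_j/\pi_j)$$

has mean at least $3c_2n$, with $c_2>0$ independent of $\varepsilon$. It is $O(\sqrt n)$-Lipschitz in $g$. Except with exponentially small probability, $F\ge2c_2n$ and $\|u_H\|_2\le2\sqrt{\varepsilon n}$.

Take $\varepsilon$ small enough that $2C_0\sqrt\varepsilon\le c_2$. In the identity

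$$Au_{S\setminus H}=-Au_{S^c\setminus H}-Au_H,$$

the last term has a representation of cost at most $c_2n<F$. The cost of $u_{S\setminus H}$ exceeds that of $u_{S^c\setminus H}$ by at least $F$. Hence $u_{S\setminus H}$ is not a minimizer.

In both cases, Lemma 2.1 shows that $w$ is not optimal for $u_S$. A union bound over the list completes the proof. $\square$

## 6. Conclusions

For sparsity proportional to $n$ and suitably constructed matrices, an optimal weight can always be selected from a fixed list of quasi-polynomial size. Such a list gives uniform recovery arbitrarily close to the weak threshold, or from $O(k)$ equations, without a uniqueness assumption. Under the hypotheses of Theorems 5.2 and 5.3, every matrix needs at least polynomially many weights. Above the sparsity $\rho_*n$, Gaussian matrices of fixed aspect ratio need exponentially many. We have not determined whether polynomial lists suffice in Corollary 4.4, or whether its conclusions hold for numerically stable constructions.
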